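# Finite termination of MPRGP: a cubic bound on the number of steps and its sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient method minimizes a strictly convex quadratic function of $n$ variables in at most $n$ steps. This paper finds the corresponding number for MPRGP (modified proportioning with reduced gradient projections), which extends that method to bound constraints. We assume exact arithmetic, the usual implementation with the feasible half-step, and a Hessian with spectrum in $[\mu,L]$, where $\kappa=L/\mu\ge4$. If the steplength satisfies $\overline\alpha\le2/L$ and the proportioning parameter satisfies $\Gamma>\Gamma_*=(\kappa-1)/(2\sqrt\kappa)$, then for fixed $\kappa$ and $\Gamma$ the worst-case number of steps is of order exactly $n^3$. The upper bound is independent of the right-hand side, the bounds, and the starting point, and it is $O(n^3\kappa\ln\kappa)$ for $\Gamma\ge\sqrt\kappa/2$. The lower bound is attained by problems with strictly complementary solutions. We also show that termination can fail if $\Gamma$ is decreased below $\Gamma_*$ or if $2/L<\overline\alpha<1/\mu$.

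**AMS classification:** Primary 65K05; Secondary 90C20, 90C60

**Key words and phrases:** quadratic programming, bound constraints, conjugate gradients, finite termination, worst-case complexity.

## 1 Introduction

Consider the problem

$$\min_{x\in\Omega}f(x),\qquad f(x)=\tfrac12x^TAx-x^Tb,\qquad\Omega=\{x:x\ge\ell\},\tag{1.1}$$

where $A$ is a symmetric $n\times n$ matrix with spectrum in $[\mu,L]$, $\mu>0$, and $\kappa=L/\mu\ge4$. Without the constraints, the conjugate gradient method solves (1.1) in at most $n$ steps for any $b$ and any starting point. We ask what becomes of this number when the constraints are treated by the MPRGP algorithm of Dostál and Schöberl [6].

MPRGP descends from the algorithm of Polyak [12] and the proportioning algorithm of Dostál [3]. It has a fixed steplength $\overline\alpha$ and a parameter $\Gamma$ that decides when to leave a face. Dostál, Domorádová, and Sadowská [5] extended its R-linear rate of convergence to $\overline\alpha<2\|A\|^{-1}$ and gave a finite termination theorem for $\Gamma\ge3\sqrt{\kappa(A)}+4$, which includes dual degenerate problems. A related termination theorem for another algorithm is due to di Serafino, Toraldo, Viola, and Barlow [2].

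The theorem of [5] does not say when the solution is reached, and the two usual ways of quantifying such results are unsatisfactory. Counting faces gives bounds exponential in $n$, as for the Polyak algorithm [4] and the recent method of Schmelzer and Stoll [13]. Combining a rate of convergence with identification of the active set, as in [11, 16], gives bounds that depend on a nondegeneracy margin, which can be arbitrarily small. Bounds independent of the right-hand side are known for algorithms designed for that purpose, following Tardos [14]; see Vavasis and Ye [15] and, for quadratic programming, [1, 7]. We are not aware of a bound polynomial in $n$ and $\kappa$ alone for MPRGP or for the Polyak algorithm.

We prove such a bound for MPRGP with the feasible half-step, and we show that its order in $n$ is exact. Let $\overline\alpha\le2/L$, and fix $\kappa$ and $\Gamma>\Gamma_*=(\kappa-1)/(2\sqrt\kappa)$. Then the algorithm needs in the worst case $\Theta(n)$ proportioning steps, $\Theta(n^2)$ expansion steps, and $\Theta(n^3)$ steps altogether. The result includes $\overline\alpha=2\|A\|^{-1}$, which performed best in both experiments of [5], although the convergence factor obtained there equals one.

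The upper bound rests on the fact that a proportioning step is possible only if some slacks of the solution are comparable with the current error. The general idea of charging geometric decreases of the error to individual indices is taken from [14, 15] and from the analysis of the simplex method by Kitahara and Mizuno [8]. The lower bound uses weakly coupled variables that interrupt the conjugate gradient iterations at prescribed moments. The same device shows that, for $\overline\alpha<1/\mu$, the conditions $\overline\alpha\le2/L$ and $\Gamma\ge\Gamma_*$ are necessary as well as sufficient for termination on all problems.

Sections 2 and 3 fix the notation and the algorithm. The upper bound is proved in Sections 4 and 5, and the lower bound in Sections 6 and 7. Section 8 determines the admissible parameters.

## 2 Notations and preliminaries

Let $\widehat x$ be the solution of (1.1), $g=g(x)=Ax-b$, and $\widehat g=g(\widehat x)$. An index $i$ is *active* at $x\in\Omega$ if $x_i=\ell_i$, and *free* otherwise. The *free gradient* $\varphi$, the *chopped gradient* $\beta$, and the *reduced free gradient* $\widetilde\varphi$ are given by

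$$\varphi_i=g_i,\ \ \beta_i=0\quad(i\text{ free}),\qquad\varphi_i=0,\ \ \beta_i=\min\{g_i,0\}\quad(i\text{ active}),$$

$$\widetilde\varphi_i=\min\{(x_i-\ell_i)/\overline\alpha,\ \varphi_i\}.$$

Thus $x=\widehat x$ iff $\varphi=\beta=0$. If $P_\Omega$ is the Euclidean projection onto $\Omega$, then

$$P_\Omega(x-\overline\alpha\varphi)=x-\overline\alpha\widetilde\varphi,\qquad\|\widetilde\varphi\|^2\le\widetilde\varphi^T\varphi\le\|\varphi\|^2.\tag{2.1}$$

We denote the *slacks* of the solution by $s_i=\widehat x_i-\ell_i$. The optimality conditions say that $\widehat g\ge0$ and that $\widehat g_i=0$ whenever $s_i>0$. They imply that

$$\rho(x):=\sqrt{2\big(f(x)-f(\widehat x)\big)/\mu}\ \ge\ \|x-\widehat x\|,\qquad x\in\Omega.\tag{2.2}$$

Throughout the paper, a *problem* is an instance of (1.1) with spectrum in $[\mu,L]$, and $\kappa\ge4$. Any positive definite matrix is covered by taking $L=\|A\|$ and $\kappa=\max\{\kappa(A),4\}$. The constant

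$$\Gamma_*=\frac{L-\mu}{2\sqrt{L\mu}}=\frac{\kappa-1}{2\sqrt\kappa}\ge\frac34$$

is the classical Kantorovich–Wielandt bound on the tangent of the angle between $x$ and $Ax$.

We allow $\ell_i=-\infty$. In our examples, such bounds can be replaced by sufficiently negative numbers without affecting the steps described. The vector of ones is denoted by $\mathbf 1$.

## 3 Algorithm with the feasible half-step

A point $x\in\Omega$ is *strictly proportional* if

$$\|\beta(x)\|^2\le\Gamma^2\,\widetilde\varphi(x)^T\varphi(x).\tag{3.1}$$

For a direction $d\neq0$, put $\alpha_{cg}(d)=g^Td/d^TAd$.

**Algorithm 3.1 (MPRGP).** Given $x^0\in\Omega$, $\overline\alpha>0$, and $\Gamma>0$, put $p^0=\varphi(x^0)$ and repeat for $k=0,1,\dots$:

(i) If $\varphi(x^k)=\beta(x^k)=0$, stop.

(ii) If $x^k$ is not strictly proportional, take the *proportioning step* $x^{k+1}=x^k-\alpha_{cg}(\beta)\beta$, where $\beta=\beta(x^k)$.

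(iii) Otherwise let $\alpha_{cg}=\alpha_{cg}(p^k)$ and $\alpha_f=\sup\{\alpha:x^k-\alpha p^k\in\Omega\}$. If $\alpha_{cg}\le\alpha_f$, take the *conjugate gradient step* $x^{k+1}=x^k-\alpha_{cg}p^k$. If not, take the *expansion step*

$$x^{k+1/2}=x^k-\alpha_fp^k,\qquad x^{k+1}=P_\Omega\big(x^{k+1/2}-\overline\alpha\varphi(x^{k+1/2})\big).$$

If the active set has changed, restart with $p^{k+1}=\varphi(x^{k+1})$. Otherwise put

$$p^{k+1}=\varphi(x^{k+1})-\gamma p^k,\qquad\gamma=\varphi(x^{k+1})^TAp^k/(p^k)^TAp^k.$$

This is the usual implementation; see [4, 9]. We have only specified that the recurrence restarts also in the tie $\alpha_{cg}=\alpha_f$.

The schematic Algorithm 3.1 of [5] omits the half-step and applies the gradient projection at $x^k$. Its expansion step then need not enlarge the active set. The following example shows that the finite termination theorem [5, Theorem 7.6] must be read with the half-step.

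**Example 3.2.** Let

$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad b=\ell=0,\qquad x^0=(11,9)^T,\qquad\overline\alpha=\tfrac12<2\|A\|^{-1}.$$

Then $\beta=0$, $g=(13,7)^T$, and $\alpha_{cg}=218/254>11/13$, so the conjugate gradient step is infeasible. Without the half-step, $x^1=x^0-g/2=\frac12(9,11)^T$. By symmetry and homogeneity the situation repeats forever, for every $\Gamma>0$.

## 4 Auxiliary results

In this section we assume $0<\overline\alpha\le2/L$.

**Lemma 4.1.** *The values $f(x^k)$ do not increase. A sequence of consecutive steps without a proportioning step contains at most $n(n+1)/2$ steps, of which at most $n$ are expansion steps.*

**Proof:** An exact line search does not increase $f$, and neither does a part of it. By (2.1),

$$f(x-\overline\alpha\widetilde\varphi)-f(x)\le-\overline\alpha\,\widetilde\varphi^T\varphi+\tfrac12L\overline\alpha^2\|\widetilde\varphi\|^2\le0.$$

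This proves the first statement.

Without proportioning steps the free set cannot grow, and each half-step reduces it. While the free set is constant and has $m$ elements, the algorithm is the conjugate gradient method in $m$ variables. That method reaches $\varphi=0$ in at most $m$ steps, and then rule (i) or (ii) applies. Hence at most $m$ steps of the sequence start with this free set. Summing over $m$ gives the bound. $\square$

**Lemma 4.2.** *Let $\Gamma\ge\Gamma_*$, let $x\in\Omega$ violate (3.1), and let $x^+$ be the result of the proportioning step. Then*

$$\mu^2\rho(x)^2\le3\|\beta(x)\|^2,\qquad\rho(x^+)^2\le\Big(1-\frac1{3\kappa}\Big)\rho(x)^2.\tag{4.1}$$

**Proof:** With $e=x-\widehat x\le x-\ell$, we have

$$f(x)-f(\widehat x)\le\sum_i\big(g_ie_i-\tfrac\mu2e_i^2\big).$$

If $i$ is active, then $e_i\le0$, so $g_ie_i\le\beta_ie_i$ and the $i$-th term is at most $\beta_i^2/(2\mu)$. If $i$ is free and $\widetilde\varphi_i=g_i$, the term is at most $g_i^2/(2\mu)=\widetilde\varphi_i\varphi_i/(2\mu)$. In the remaining case $g_i>0$, and the term is at most

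$$g_i(x_i-\ell_i)=\overline\alpha\,\widetilde\varphi_i\varphi_i\le\widetilde\varphi_i\varphi_i/(2\mu),$$

since $\kappa\ge4$. Using $\Gamma\ge3/4$, we get

$$\mu^2\rho(x)^2\le\|\beta\|^2+\widetilde\varphi^T\varphi\le(1+\Gamma^{-2})\|\beta\|^2\le3\|\beta\|^2.$$

The second inequality now follows from

$$f(x)-f(x^+)=\frac{\|\beta\|^4}{2\beta^TA\beta}\ge\frac{\|\beta\|^2}{2L}.\qquad\square$$

The next lemma is the main tool of the upper bound. It involves only the slacks that do not exceed the current error, and it does not involve the multipliers $\widehat g_i$.

**Lemma 4.3.** *Let $x\in\Omega$ and $\rho=\rho(x)$. Define $h$ by $h_i=s_i$ if $s_i\le\rho$, and $h_i=0$ otherwise. Then*

$$\|\beta\|^2-\Gamma_*^2\,\widetilde\varphi^T\varphi\le L^2\|h\|\,(\rho+2\|h\|).\tag{4.2}$$

**Proof:** For real $a$ and $c$, put

$$q(a,c)=(La-c)(c-\mu a)=\Big(\frac{L-\mu}2a\Big)^2-\Big(c-\frac{L+\mu}2a\Big)^2.$$

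Maximization over $a$ gives

$$q(a,c)\le\Gamma_*^2c^2.\tag{4.3}$$

For $a>0$, the function

$$c\mapsto q(a,c)/c=(L+\mu)a-c-L\mu a^2/c$$

decreases for $c\ge\sqrt{L\mu}\,a$, and $a/\overline\alpha\ge La/2\ge\sqrt{L\mu}\,a$. Applying (4.3) with $c$ replaced by $\min\{a/\overline\alpha,c\}$, we therefore obtain

$$q(a,c)\le\Gamma_*^2\min\{a/\overline\alpha,c\}\,c\qquad\text{for }a,c>0.\tag{4.4}$$

Let $e=x-\widehat x$, $u=e+h$, and $v=Ae=g-\widehat g$. We claim that for every $i$

$$q(u_i,v_i)\le\Gamma_*^2\,\widetilde\varphi_i\varphi_i-\beta_i^2.\tag{4.5}$$

Suppose first that $s_i>\rho$, so that $v_i=g_i$. By (2.2) and $\|I-\overline\alpha A\|\le1$,

$$x_i-\ell_i=s_i+e_i>0,\qquad x_i-\ell_i-\overline\alpha g_i=s_i+[(I-\overline\alpha A)e]_i>0.$$

Hence $\beta_i=0$ and $\widetilde\varphi_i=\varphi_i=v_i$, and (4.5) follows from (4.3).

Suppose now that $s_i\le\rho$, so that $u_i=x_i-\ell_i\ge0$ and $v_i\le g_i$. If $u_i=0$, then $q(u_i,v_i)=-v_i^2\le-\beta_i^2$. If $u_i>0$ and $v_i\le0$, the left-hand side of (4.5) is negative and the right-hand side is not. If $u_i>0$ and $v_i>0$, we use (4.4), whose right-hand side increases with $c$. This proves (4.5).

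Since $v=Au-Ah$, we have

$$\Big\|v-\frac{L+\mu}2u\Big\|\le\frac{L-\mu}2\|u\|+L\|h\|.$$

Together with $\|u\|\le\rho+\|h\|$, this gives

$$\sum_iq(u_i,v_i)\ge-L(L-\mu)\|u\|\|h\|-L^2\|h\|^2\ge-L^2\|h\|(\rho+2\|h\|).$$

Summing (4.5) over $i$ yields (4.2). $\square$

## 5 Upper bound on the number of steps

**Theorem 5.1.** *Let $0<\overline\alpha\le2/L$ and $\Gamma\ge\Gamma_*$. Then Algorithm 3.1 finds $\widehat x$ in finitely many steps for every problem and every $x^0\in\Omega$.*

*If $\Gamma>\Gamma_*$, let $\nu\le n$ be the number of indices with $0<s_i<\infty$, and put*

$$\theta=1-\Gamma_*^2/\Gamma^2,\qquad P=7\nu\kappa\ln(4\kappa^2/\theta).$$

*Then the algorithm takes at most $P$ proportioning steps, at most $(P+1)n$ expansion steps, and at most $P+(P+1)n(n+1)/2$ steps altogether.*

**Proof:** By Lemma 4.1, it is enough to count the proportioning steps. Let $\rho_j>0$ be the value of $\rho$ at the point where the $j$-th of them starts, and let $h^j$ be the corresponding vector of Lemma 4.3. By Lemmas 4.1 and 4.2,

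$$\rho_{j+1}^2\le\Big(1-\frac1{3\kappa}\Big)\rho_j^2.\tag{5.1}$$

As (3.1) is violated at this point, (4.2) and (4.1) give

$$L^2\|h^j\|(\rho_j+2\|h^j\|)>\theta\|\beta\|^2\ge\theta\mu^2\rho_j^2/3.\tag{5.2}$$

This holds also for $\theta=0$. Thus $h^j\ne0$, so $\rho_j$ is at least the smallest positive slack. By (5.1), there are only finitely many proportioning steps.

Now let $\theta>0$ and $c=\theta/(4\kappa^2)\le1/64$. If $\|h^j\|\le c\rho_j$, then (5.2) gives $c(1+2c)>4c/3$, which is false. Hence

$$\sum_{i:\,0<s_i\le\rho_j}\frac{s_i^2}{c^2\rho_j^2}>1,\qquad\text{and so}\qquad\sum_{i:\,0<s_i\le\rho_j}\min\Big\{1,\frac{s_i^2}{c^2\rho_j^2}\Big\}\ge1.\tag{5.3}$$

We sum the last inequality over $j$ and estimate the contribution of a fixed index $i$. By (5.1), at most $1+6\kappa\ln(1/c)$ values $\rho_j$ lie in $[s_i,s_i/c)$, and each contributes at most one. The values $\rho_j\ge s_i/c$ contribute together at most

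$$\sum_{k\ge0}\Big(1-\frac1{3\kappa}\Big)^k=3\kappa.$$

Since $\ln(1/c)>4$, the total contribution of $i$ is at most

$$1+3\kappa+6\kappa\ln(1/c)\le7\kappa\ln(1/c).$$

Only $\nu$ indices contribute, so there are at most $P$ proportioning steps. $\square$

**Corollary 5.2.** *If $0<\overline\alpha\le2/L$ and $\Gamma\ge\sqrt\kappa/2$, then Algorithm 3.1 takes at most $28n\kappa\ln\kappa$ proportioning steps and $O(n^3\kappa\ln\kappa)$ steps altogether.*

**Proof:** We have $\theta\ge1-(1-1/\kappa)^2\ge1/\kappa$ and $4\kappa^3\le\kappa^4$. $\square$

The argument applies also to the Polyak algorithm, which waits until $\varphi=0$, releases all indices with $\beta_i<0$, and restarts the conjugate gradient method. Its first step after a release is a proportioning step from a point that violates (3.1) for every $\Gamma$. Its other steps do not increase $f$, and its other restarts enlarge the working set. Hence it too terminates in $O(n^3\kappa\ln\kappa)$ steps.

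## 6 Weakly coupled variables

From now on we assume $\overline\alpha<1/\mu$, which holds in particular for $\overline\alpha\le2/L$. The iterates do not change if $f$ is divided by a positive number and $\overline\alpha$ is multiplied by it. We may therefore suppose that

$$\mu<1<L,\qquad\overline\alpha<1.\tag{6.1}$$

Let $f_0(y)$ be a quadratic function whose Hessian $A_0$ has spectrum in the open interval $(\mu,L)$, with lower bounds on some entries of $y$. Given an affine map $\psi$ with values in $\mathbb R^d$, we add variables $z\in\mathbb R^d$ and put

$$f_\delta(y,z)=f_0(y)+\tfrac12\|z\|^2+\delta z^T\psi(y),\qquad z\ge0.\tag{6.2}$$

Write $z=\delta\zeta$, and divide the $z$-parts of the gradients and directions by $\delta$ as well. Since

$$\nabla_yf_\delta=\nabla f_0(y)+O(\delta^2),\qquad\nabla_zf_\delta=\delta\big(\zeta+\psi(y)\big),$$

the formulae of Algorithm 3.1 then make sense also for $\delta=0$. We call the result the *limit algorithm*. It has the following description.

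- Its gradient is $(\nabla f_0(y),\ \zeta+\psi(y))$.
- The test (3.1) and the coefficients $\alpha_{cg}$ and $\gamma$ are computed from $A_0$ and the $y$-parts of the vectors alone.
- All variables take part in the updates, in $\alpha_f$, in the projection, and in the restart rule.

We denote the $y$-parts of $\varphi$ and $\beta$ by $\varphi_y$ and $\beta_y$. A step of the limit algorithm is *regular* if it meets no tie, that is:

(R1) The two sides of (3.1) are different.

(R2) In a proportioning step, no active variable has a zero gradient entry.

(R3) In any other step, $\alpha_{cg}\ne\alpha_f$. In an expansion step, exactly one variable reaches its bound in the half-step, and the unprojected gradient step puts none of the remaining free variables exactly on its bound.

**Lemma 6.1.** *Suppose that the first $K$ steps of the limit algorithm from $(y^0,0)$ are regular. Then for all sufficiently small $\delta>0$, the Hessian of $f_\delta$ has spectrum in $[\mu,L]$, and the first $K$ steps of Algorithm 3.1 for $f_\delta$ from $(y^0,0)$ have the same types and produce the same active sets.*

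**Proof:** The Hessian tends to $A_0\oplus I$, which proves the first claim.

By (R1), $\beta_y\ne0$ in a proportioning step, and $g_y^Tp_y=\|\varphi_y\|^2>0$ in any other step. Thus the denominators in $\alpha_{cg}$ and $\gamma$ are positive at $\delta=0$. For a fixed active set, all quantities computed in a step are therefore continuous functions of $\delta$, the scaled iterate, and the scaled direction. By regularity, the type of the step and the new active sets are determined by strict inequalities between these quantities.

It follows by induction on the steps that, as $\delta\to0$, the types and active sets eventually agree with those of the limit algorithm, and the scaled iterates and directions converge to their counterparts. $\square$

## 7 Lower bound on the number of steps

Fix an even $m\ge2$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with

$$1<\lambda_1<\dots<\lambda_m<L,\qquad\overline\alpha\lambda_j\ne1\quad\text{for all }j.$$

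We first show that $m$ weakly coupled variables can interrupt the conjugate gradient method $m$ times, each time in its very last step.

**Lemma 7.1.** *There is a vector $\pi$ with $1>\pi_1>\dots>\pi_m>0$ and the following property. Apply the limit algorithm to $f_0(u)=\frac12u^T\Lambda u$, with no bounds on $u$ and with $\psi\equiv\pi$, starting from $\nabla f_0=-\mathbf 1$ and $\zeta=\mathbf 1-\pi$. Then the first $m^2$ steps are regular. They form $m$ blocks, the $i$-th of which consists of $m-1$ conjugate gradient steps and one expansion step that makes $\zeta_i$ active.*

**Proof:** Start the conjugate gradient method for $\Lambda$ from a gradient $g$ with no zero entry. Its gradients are $R_k(\Lambda)g$, $0\le k\le m$, where $R_k$ has degree $k$ and $R_k(0)=1$. It is classical [10] that the zeros of $R_m$ are $\lambda_1,\dots,\lambda_m$ and that the zeros of consecutive polynomials strictly interlace. Writing $R_k(1)$ as the product of $1-1/\vartheta$ over the zeros $\vartheta$ of $R_k$, we conclude that

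$$R_{m-1}(\lambda_j)\ne0\ \text{ for all }j,\qquad1=R_0(1)>R_1(1)>\dots>R_m(1)>0.\tag{7.1}$$

Define a block to consist of $m-1$ full steps, one half of the $m$-th step, and a gradient step of length $\overline\alpha$. It multiplies the gradient by the nonsingular diagonal matrix $\frac12(I-\overline\alpha\Lambda)R_{m-1}(\Lambda)$. So we can carry out $m$ blocks, restarting after each of them.

Let $w$ be a scalar, initially equal to one, which follows the same recurrences as a gradient entry with eigenvalue one but does not influence the coefficients. By (7.1) and $\overline\alpha<1$, it is positive and strictly decreasing along the whole polygonal path. Let $\pi_i$ be its value at the end of the halved step of the $i$-th block.

As long as $\zeta_i$ is free, its gradient entry $\zeta_i+\pi_i$ equals $w$. Hence $\zeta_i=w-\pi_i$ first vanishes at the end of the $i$-th halved step, while $\zeta_{i+1},\dots,\zeta_m$ stay positive throughout that block. The limit algorithm therefore performs exactly these blocks, with $\alpha_f=\alpha_{cg}/2$ in the expansion steps, and (R3) holds. Condition (R1) holds because $\beta_y=0$ and $\varphi_y\ne0$. $\square$

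We now use $m$ further variables to repeat this run $m/2$ times on successively smaller scales.

**Theorem 7.2.** *Let $0<\overline\alpha\le2/L$ and $\Gamma>0$. For every even $m\ge2$, there are a problem with $3m$ variables and a strictly complementary solution, and a starting point, for which Algorithm 3.1 takes at least $m$ proportioning steps, $m^2/2$ expansion steps, and $m^3/2$ steps altogether.*

**Proof:** Let $y=(u,t)\in\mathbb R^m\times\mathbb R^m$, with $t\ge0$ and no bounds on $u$. With $\pi$ from Lemma 7.1, put

$$f_0(y)=\tfrac12u^T\Lambda u+\tfrac12\|t\|^2-\varepsilon(\mathbf 1^Tu)(\mathbf 1^Tt)-c^Tt,$$

$$\psi(y)=\pi+\sigma(t)\mathbf 1,\qquad\sigma(t)=\sum_{l=1}^m(-1)^l\,t_l/\tau_l.$$

We shall choose first a small $\varepsilon>0$, then $1=\tau_1>\dots>\tau_m>0$ together with $c$, and finally $\delta$. Neither the constants in the $O$-terms nor the choice of $\varepsilon$ will depend on $\tau$ or $c$. For small $\varepsilon$, the spectrum of $A_0$ lies in $(\mu,L)$.

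*Minimizers on the faces.* Let $y^{(j)}=(u^{(j)},t^{(j)})$ minimize $f_0$ on the subspace $t_{j+1}=\dots=t_m=0$. This point depends only on $c_1,\dots,c_j$, and $y^{(0)}=0$. Define recursively

$$a_j=\varepsilon\mathbf 1^Tu^{(j)},\qquad c_j=\tau_j-a_{j-1}.$$

If $t_l=0$, then $\partial f_0/\partial t_l=-c_l-\varepsilon\mathbf 1^Tu$. In particular,

$$\frac{\partial f_0}{\partial t_j}\big(y^{(j-1)}\big)=-\tau_j.\tag{7.2}$$

The Hessian $M_j$ of $f_0$ in the variables $u,t_1,\dots,t_j$ is positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse therefore has positive entries. By (7.2), $y^{(j)}-y^{(j-1)}$ is $\tau_j$ times the last column of $M_j^{-1}$, so $a_j>a_{j-1}$. We require

$$0<\tau_{j+1}<\min\{\tau_j,\ a_j-a_{j-1}\}.\tag{7.3}$$

Then $-c_{j+1}>a_{j-1}>-c_j$, so the numbers $-c_l$ increase with $l$. For $l>j$ and $t_l=0$, it follows that

$$\frac{\partial f_0}{\partial t_l}(y)\ge-\tau_{j+1}-\varepsilon\mathbf 1^T\big(u-u^{(j)}\big).\tag{7.4}$$

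By (7.3), the right-hand side is positive at $u=u^{(j-1)}$.

Let $\overline y^{(j)}$ be obtained from $y^{(j-1)}$ by setting $t_j=\tau_j$. At this point, the gradient in the variables $u,t_1,\dots,t_j$ is $-\varepsilon\tau_j(\mathbf 1,0)$. Hence $\|\overline y^{(j)}-y^{(j)}\|=O(\varepsilon\tau_j)$. As the $\tau_j$ decrease, summation gives $t_l^{(j)}=\tau_l(1+O(\varepsilon))$ for $l\le j$. Thus

$$\sigma(t^{(j)})=\begin{cases}O(\varepsilon)&\text{for even }j,\\-1+O(\varepsilon)&\text{for odd }j.\end{cases}\tag{7.5}$$

We claim that the limit algorithm passes from $(y^{(j-1)},0)$ to $(y^{(j)},0)$ by finitely many regular steps. We call them stage $j$.

*The first step of stage $j$.* By (7.2) and (7.4), $\varphi_y=0$ and the only nonzero entry of $\beta_y$ is $-\tau_j$. So the algorithm takes a proportioning step of length one, which leads to $\overline y^{(j)}$.

If $j$ is odd, then $\psi(y^{(j-1)})=\pi+O(\varepsilon)>0$ by (7.5), and $\zeta$ remains zero. If $j$ is even, then $\psi(y^{(j-1)})=\pi-\mathbf 1+O(\varepsilon)<0$, and the step produces $\zeta=\mathbf 1-\pi+O(\varepsilon)$. In both cases the step is regular.

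*The remaining steps.* Continue provisionally by rule (iii) alone, ignoring the bounds on $t_1,\dots,t_j$, until $\varphi_y=0$. As in Lemma 4.1, this takes finitely many steps, and it ends at $y=y^{(j)}$.

At all iterates, half-step points, and trial points of the line searches, we have $f_0\le f_0(\overline y^{(j)})$. These points therefore satisfy

$$\|y-y^{(j)}\|=O(\varepsilon\tau_j),\qquad\|\varphi_y\|=O(\varepsilon\tau_j),\qquad t_l=\tau_l(1+O(\varepsilon))\quad(l\le j).$$

Consequently, for small $\varepsilon$, the ignored bounds are never reached and $\widetilde\varphi_y=\varphi_y$.

If $j$ is odd, all these steps are conjugate gradient steps with $\zeta=0$. If $j$ is even, replace $y$ by $(y-y^{(j)})/(\varepsilon\tau_j)$, which leaves the coefficients unchanged. The run then has the Hessian $M_j=\Lambda\oplus I+O(\varepsilon)$, the initial gradient $-(\mathbf 1,0)$, and the initial value $\zeta=\mathbf 1-\pi+O(\varepsilon)$. At every point visited, $\psi=\pi+O(\varepsilon)$.

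Without the $O$-terms, this is the run of Lemma 7.1 with $j$ additional variables at rest. That run is regular, so the continuity argument of Lemma 6.1 applies. For sufficiently small $\varepsilon$, the first $m^2$ steps satisfy (R3) and have the same types as in Lemma 7.1. After them $\zeta=0$, and conjugate gradient steps lead to $y^{(j)}$.

*The test.* It remains to check that (3.1) holds strictly at the start of each provisional step. For $j=m$ this is clear, as $\beta_y=0$. For $j<m$, inequality (7.4) and $\|y-y^{(j)}\|\le\|\varphi_y\|/\mu$ give

$$\|\beta_y\|\le\sqrt m\,\tau_{j+1}+\frac{\varepsilon m}\mu\|\varphi_y\|.$$

We include $\varepsilon m/\mu<\Gamma/2$ among the conditions on $\varepsilon$. The provisional run of stage $j$ does not depend on $\tau_l$ or $c_l$ for $l>j$, because $t_l=0$ throughout. We can therefore choose $\tau_{j+1}$, subject to (7.3), so that $\sqrt m\,\tau_{j+1}<\Gamma\|\varphi_y\|/2$ at the start of each of its finitely many steps. This proves the claim.

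*Conclusion.* The $m$ stages contain $m$ proportioning steps. Each of the $m/2$ even stages contains $m$ expansion steps and at least $m^2$ steps altogether. By Lemma 6.1, Algorithm 3.1 takes steps of the same types for $f_\delta$ with small $\delta>0$, starting from zero.

Finally, at $(y^{(m)},0)$ we have $t>0$, $\nabla_yf_\delta=0$, and $\nabla_zf_\delta=\delta(\pi+O(\varepsilon))>0$. This point is therefore the solution, and it is strictly complementary. $\square$

Appending decoupled unconstrained variables that start at their optimal values, we can use $m=2\lfloor n/6\rfloor$ in any dimension $n\ge6$. Theorems 5.1 and 7.2 thus give the main result.

**Corollary 7.3.** *Let $\kappa\ge4$, $0<\overline\alpha\le2/L$, and $\Gamma>\Gamma_*$. Let $N(n)$ be the largest number of steps of Algorithm 3.1 over all problems with $n\ge6$ variables and all starting points. Then*

$$4\lfloor n/6\rfloor^3\le N(n)\le C\,n^3\kappa\ln\frac{4\kappa^2}{1-\Gamma_*^2/\Gamma^2}$$

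*with an absolute constant $C$. For fixed $\kappa$ and $\Gamma$, the worst-case numbers of proportioning steps, expansion steps, and all steps are $\Theta(n)$, $\Theta(n^2)$, and $\Theta(n^3)$, respectively.*

## 8 Admissible parameters

We finally show that neither condition of Theorem 5.1 can be relaxed. We keep the normalization (6.1).

**Theorem 8.1.** *Let $0<\overline\alpha\le2/L$ and $0<\Gamma<\Gamma_*$. Then there are a problem with three variables and a starting point for which Algorithm 3.1 never terminates.*

**Proof:** For $\mu<\lambda_-<\lambda_+<L$, put

$$a=\frac{2\lambda_-\lambda_+}{\lambda_-+\lambda_+},\qquad\Gamma'=\frac{\lambda_+-\lambda_-}{2\sqrt{\lambda_-\lambda_+}}.$$

At $(\lambda_-,\lambda_+)=(\mu,L)$ we would have $\Gamma'=\Gamma_*$ and $\overline\alpha a\le4/(\kappa+1)<1$. So we can choose $\lambda_\pm$ with $\Gamma<\Gamma'$, $\overline\alpha a<1$, and $\overline\alpha\lambda_+\ne1$.

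Let $A_0$ have the eigenvalues $\lambda_\pm$ and the eigenvectors

$$v_-=\frac{(\sqrt{\lambda_+},\sqrt{\lambda_-})^T}{\sqrt{\lambda_-+\lambda_+}},\qquad v_+=\frac{(\sqrt{\lambda_-},-\sqrt{\lambda_+})^T}{\sqrt{\lambda_-+\lambda_+}}.$$

Its first column is $(a,-a\Gamma')^T$. Denote its last diagonal entry by $a'$. We take $f_0(y)=\frac12y^TA_0y$, $y\ge0$, and $y^0=(1,0)^T$.

At $y^0$ we have $\widetilde\varphi_y^T\varphi_y=a^2$ and $\|\beta_y\|=a\Gamma'$, so (3.1) is violated. The proportioning step has length $1/a'$ and gives a point $y^1>0$ whose gradient is a positive multiple of $(1,0)^T$. Thus $y^1$ has positive coordinates in the basis $v_-,v_+$, and the next line search has $\alpha_{cg}=1/a>1/\lambda_+$.

Choose $s<1/a$ close to $1/\lambda_+$, on the side where $(1-\overline\alpha\lambda_+)(1-s\lambda_+)<0$. Then $(I-sA_0)y^1$ and

$$y^2=(I-\overline\alpha A_0)(I-sA_0)y^1=\xi v_-+\eta v_+$$

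are close to positive multiples of $v_-$, so they have positive entries. Moreover, $\xi>0>\eta$, and $|\eta|/\xi$ can be made arbitrarily small.

Add one weakly coupled variable, with the *linear* function $\psi$ determined by

$$\psi(y^0)=-a',\qquad\psi(y^1)=1/s-1.$$

After the proportioning step, $\zeta=1$ and its gradient entry is $1/s$. The second step is therefore an expansion step with $\alpha_f=s$, and it ends at $(y^2,0)$.

A direct computation shows that the exact line search along the gradient at $y^2$ leads to

$$\frac{(\lambda_+-\lambda_-)\,\xi|\eta|}{\lambda_-^3\xi^2+\lambda_+^3\eta^2}\,\big(\lambda_+^2|\eta|\,v_-+\lambda_-^2\xi\,v_+\big).$$

For small $|\eta|/\xi$, the first entry of this point is positive and the second is negative. So the third step is an expansion step. Its half-step ends at $(r,0)^T$ with $r>0$, and its gradient step ends at $((1-\overline\alpha a)r,0)^T$.

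The three steps are regular. By Lemma 6.1, for small $\delta>0$ Algorithm 3.1 maps $(1,0,0)^T$ in three steps to a positive multiple of itself. The problem has $b=\ell=0$, so these steps repeat forever and never reach $\widehat x=0$. $\square$

**Theorem 8.2.** *Let $2/L<\overline\alpha<1/\mu$ and $\Gamma>0$. Then there are a problem and a starting point for which the iterates of Algorithm 3.1 are periodic and never reach the solution.*

**Proof:** Choose $\lambda\in(2/\overline\alpha,L)$, so that $\lambda>2$ by (6.1). For $y=(u,t)$ and small $\varepsilon>0$, let

$$f_0(y)=\tfrac\lambda2u^2+\tfrac12t^2-\varepsilon ut-t,\qquad t\ge0.$$

Its minimizer is $\widehat y=(\widehat u,\widehat t)=(\varepsilon,\lambda)/(\lambda-\varepsilon^2)$. The eigenvalues of $A_0$ satisfy $\mu<\lambda_-<1$ and $\lambda<\lambda_+<L$, and the eigenvectors are $(\sin\vartheta,\cos\vartheta)$ and $(\cos\vartheta,-\sin\vartheta)$ with $0<\vartheta=O(\varepsilon)$. Let $\xi,\eta$ be the coordinates of $y-\widehat y$ in this basis, so that

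$$u=\widehat u+\xi\sin\vartheta+\eta\cos\vartheta,\qquad t=\widehat t+\xi\cos\vartheta-\eta\sin\vartheta.\tag{8.1}$$

At $y^0=0$, the gradient is $(0,-1)$ and $\xi=\xi_0=-1+O(\varepsilon^2)$. The proportioning step has length one and leads to $(0,1)$, where the gradient is $(-\varepsilon,0)$. At this point $\xi<0$, $\xi=O(\varepsilon^2)$, and $\eta\ne0$.

Choose $s\in(0,1/L)$ with $(1-sL)(\overline\alpha\lambda-1)>1$. Starting from $(0,1)$, apply pairs of unprojected gradient steps of lengths $s$ and $\overline\alpha$. Each pair multiplies $\xi$ by a factor in $(0,1)$ and $\eta$ by a fixed factor less than $-1$.

The value of $t$ after any given number of pairs is a polynomial in $s$ that is positive at $s=1/\lambda_+$. Avoiding countably many $s$, we may assume that none of these values is zero. Let the $d$-th pair be the first that ends with $t<0$. The preceding steps of length $s$ keep $t$ positive. Indeed, by (8.1), such a step increases $t$ if $\eta>0$, and it gives $t\ge\widehat t-|\xi|>0$ if $\eta<0$.

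We enforce these pairs by $d$ weakly coupled variables. Let $\sigma(y)=\xi/|\xi_0|$, so that $\sigma(y^0)=-1$. Let a scalar $w$ equal one at $(0,1)$, and replace it by $w-\alpha(w+\sigma)$ in each gradient step of length $\alpha\in\{s,\overline\alpha\}$. Such a step acts by

$$\sigma\mapsto(1-\alpha\lambda_-)\sigma,\qquad w+\sigma\mapsto(1-\alpha)(w+\sigma)-\alpha\lambda_-\sigma.$$

The inequalities $\sigma<0<w+\sigma$ hold at $(0,1)$ and are preserved. Hence $w$ strictly decreases. Let $\pi_i<1$ be its value after the $i$-th step of length $s$, and put $\psi_i=\pi_i+\sigma$ for $i=1,\dots,d$.

The proportioning step of the limit algorithm from zero gives $\zeta_i=1-\pi_i>0$. Afterwards $\zeta_i=w-\pi_i$ as long as $\zeta_i$ is free. Since $s<1/L\le\alpha_{cg}$, the next $d$ steps are regular expansion steps with $\alpha_f=s$. The projection in the last of them makes $t$ active, so only $u$ remains free.

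Just before this projection, (8.1) gives $\eta\sin\vartheta>1/2$. Thus the final value of $u$ tends to infinity as $\varepsilon\to0$, uniformly in $s$. For small $\varepsilon$ we get

$$\|\beta_y\|=1+\varepsilon u<\Gamma\lambda u=\Gamma\|\varphi_y\|,$$

so a regular conjugate gradient step follows.

By Lemma 6.1, Algorithm 3.1 takes the same $d+2$ types of steps for small $\delta>0$. The last of them minimizes $f_\delta$ over $u$ with $t=0$ and $z=0$. It therefore returns exactly to the starting point, which is not the solution. $\square$

Combining Theorems 5.1, 8.1, and 8.2, we obtain the following characterization.

**Corollary 8.3.** *Let $\kappa\ge4$, $0<\overline\alpha<1/\mu$, and $\Gamma>0$. Algorithm 3.1 terminates for all problems with spectrum in $[\mu,L]$ and all starting points if and only if*

$$\overline\alpha\le\frac2L\qquad\text{and}\qquad\Gamma\ge\frac{\kappa-1}{2\sqrt\kappa}.$$

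In each example one can arrange $\|A\|=L$ and $\kappa(A)=\kappa$ by appending two decoupled variables at rest. For the common choice $\Gamma=1$, the second condition reads $\kappa\le3+2\sqrt2$.

## 9 Comments and conclusions

For fixed $\kappa\ge4$, $\Gamma>\Gamma_*$, and $\overline\alpha\le2/L$, the $n$-step termination of the conjugate gradient method becomes $\Theta(n^3)$-step termination of MPRGP. The three factors of $n$ come from the releases, the expansions between two releases, and the conjugate gradient steps between two expansions. All three can be attained simultaneously. Superrelaxation up to and including $2\|A\|^{-1}$ does not affect the upper bound, while an arbitrarily small further increase can destroy convergence.

All results on Algorithm 3.1 hold also for the test $\|\beta\|\le\Gamma\|\varphi\|$ used in [9]. By (2.1), a point that violates this test violates (3.1), which is all that the upper bound needs. In the examples of Sections 7 and 8, the two tests give the same decisions.

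The lower bound uses widely separated scales. It concerns exact termination and does not conflict with the dimension-independent estimates of [5] for a fixed accuracy. We do not claim that the factor $\kappa\ln\kappa$ is optimal. For $\Gamma=\Gamma_*$ we have proved termination, but no bound independent of the data.
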